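\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\def\eR{\mathbb{R}}
\def\eE{\mathbb{E}}
\def\eP{\mathbb{P}}
\def\eG{\mathbb{G}}
\def\ind{\mathbf{1}}
\def\cZ{\mathcal{Z}}
\def\cP{\mathcal{P}}
\def\cJ{\mathcal{J}}
\def\cA{\mathcal{A}}
\def\cL{\mathcal{L}}
\def\fin{\hspace*{\fill}$\Diamond$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{The choice of the minimizer by M-estimators\\ in a multi-phase random nonlinear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a discontinuous multi-phase regression with random design, the M-estimator of a change-point is known to converge to the smallest minimizer of a compound Poisson process, independently of the other estimators. This rests on a continuity assumption which the least absolute deviations, Huber and quantile losses do not satisfy. We find the limit for a general convex loss and analytic regression functions. The process may have several minimizing intervals, and the estimator chooses the one that maximizes a weighted area under the path. If the gap between two regimes is widening, this is the last interval. If the regimes are parallel lines, the choice is made by the Gaussian limit of the regression estimators, and neighbouring change-point estimators are asymptotically correlated. We give necessary and sufficient conditions for the classical limit and for the consistency of the parametric bootstrap, and a modified estimator for which both always hold.
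\end{abstract}

\section{Introduction}
When a regression function jumps and the design is random, the location of the jump can be estimated at the rate $n^{-1}$. On that scale the criterion converges to a two-sided compound Poisson process. The usual conclusion is that the estimator converges to the smallest minimizer of this process and is asymptotically independent of all the other estimators.

For least squares, results of this type are due to Chan (1993) and Li and Ling (2012) in threshold autoregression, and to Seijo and Sen (2011a) for a step function. The last paper also proves that a model-based bootstrap with smoothed design is consistent. For maximum likelihood, see Koul and Qian (2002) and Yu (2012).

M-estimators with a convex loss $\rho$ are treated by Koul et al.\ (2003) for two lines and by Ciuperca (2007) for several nonlinear regimes. Both papers assume that $\rho(\varepsilon\pm d)-\rho(\varepsilon)$ has no atoms, where $\varepsilon$ is the error and $d$ the jump. This is condition (C5) of Ciuperca (2007), who lists least absolute deviations (LAD) among the particular cases. But for errors with a positive density, (C5) always fails for the LAD, Huber and quantile losses, which are affine on half-lines. The set of minimizers of the limit process may then be disconnected. The argmin theorem of Seijo and Sen (2011b), used for quantile regression by Lee et al.\ (2018), excludes this situation, and that of Ferger (2004) gives only bounds on the limit law. Mukherjee et al.\ (2022) study the LAD and Huber estimators of a step function and treat the minimizing set as an interval. For a step function, the ties of the limit process are also exact ties in the sample, so that a convention settles them.

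We ask which minimizer is chosen when the regimes are not constant. Two observations show the mechanism. Let the LAD criterion be used, and let the right regime exceed the left one by $g(x)>0$. Take consecutive design points $x_1<x_2$ with the first response above both curves and the second below both. Moving the change-point to the right across the pair changes the criterion by exactly
$$g(x_1)-g(x_2).$$
The responses have cancelled, and so has the $n^{-1/2}$ error made in estimating the jump. What remains is $O(n^{-1})$ and is invisible in the limit process. Yet its sign decides where the estimator lies.

Our main result, Theorem \ref{main}, gives the joint limit law without (C5). Ties are broken at an order $n^{-1-m/2}$, where the integer $m\ge0$ depends on the regression functions, by the area under the limit path weighted by a polynomial $r$. Theorem \ref{class} shows that ties occur exactly when slopes of $\rho$ satisfy an additive relation. In that case the classical limit holds if and only if $r\le0$, and the parametric bootstrap is consistent if and only if $r$ does not change sign. Selecting among minimizers by a higher-order term is a classical idea in perturbed optimization (Anzellotti and Baldo (1993)), and the link between regularity and the bootstrap is that of Beran (1997).

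Section 2 contains the model and the assumptions. Section 3 gives the rates, the limit law and its consequences. The lemmas are proved in the Appendix.

\section{Notations and model}
We use the model of Ciuperca (2007). With $\tau_0=-\infty$ and $\tau_{K+1}=\infty$, let
$$
f_\theta(x)=\sum_{k=0}^K h_{\alpha_k}(x)\ind_{\tau_k<x\le\tau_{k+1}},\qquad
\theta_1=(\alpha_0,\dots,\alpha_K),\quad\theta_2=(\tau_1,\dots,\tau_K).
$$
The parameter $\theta=(\theta_1,\theta_2)$ ranges over the compact set
$\bar\Omega=\Gamma^{K+1}\times\{-\infty\le\tau_1\le\dots\le\tau_K\le\infty\}$, where $\Gamma\subset\eR^q$ is compact and convex. Fix $\theta^0$ with $\theta_1^0$ interior and with finite, distinct change-points. We observe $(X_i,Y_i)$, $i\le n$, where
\begin{equation}\label{model}
Y_i=f_{\theta^n}(X_i)+\varepsilon_i,\qquad
\theta^n=(\theta^0_1+n^{-1/2}w^n,\ \theta_2^0+n^{-1}v^n),\qquad (w^n,v^n)\to(w,v),
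\end{equation}
and the $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$. The main case is $\theta^n=\theta^0$. Moving parameters are needed for the bootstrap. Put
$$
g_k(\theta_1,x)=h_{\alpha_k}(x)-h_{\alpha_{k-1}}(x),\qquad d_k=g_k(\theta_1^0,\tau_k^0).
$$
Let $\dot f$ be $\partial f_\theta/\partial\theta_1$ at $\theta^0$, and $V_0=\eE[\dot f(X)\dot f(X)^t]$. The following assumptions hold throughout.\medskip

\noindent{\bf(A1)} $X$ has a density $\varphi$, continuous and positive near each $\tau_k^0$.\\
{\bf(A2)} $\varepsilon$ has an everywhere positive density.\\
{\bf(A3)} $X$ and $\varepsilon$ are independent.\medskip

\noindent{\bf(B1)} $h_\alpha(x)$ is measurable in $x$ and continuously differentiable in $\alpha$, with $|h_\alpha(x)|+\|\partial h_\alpha(x)/\partial\alpha\|\le F(x)$ on $\Gamma$.\\
{\bf(B2)} Each $d_k$ is non-zero, $V_0$ is invertible, and $f_\theta(X)=f_{\theta^0}(X)$ a.s.\ only for $\theta=\theta^0$.\\
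{\bf(B3)} $(\alpha,x)\mapsto h_\alpha(x)$ is real analytic near $(\alpha_{k-1}^0,\tau_k^0)$ and $(\alpha_k^0,\tau_k^0)$, for $k=1,\dots,K$.\medskip

\noindent{\bf(C1)} $\rho$ is convex with right derivative $\psi$, and $\eE\psi^2(\varepsilon+y)<\infty$ for all $y$. The function $\lambda(y)=\eE\psi(\varepsilon+y)$ satisfies $\lambda(0)=0$ and has a derivative $\lambda'(0)>0$.\\
{\bf(C2)} $\eE[F^2(X)(1+\Psi^2(X,\varepsilon))]<\infty$, where $\Psi(x,e)=|\psi(e+2F(x))|+|\psi(e-2F(x))|$.\medskip

Let $M_n(\theta)=\sum_{i=1}^n\rho(Y_i-f_\theta(X_i))$. The M-estimator $\hat\theta_n=(\hat\theta_{1n},\hat\theta_{2n})$ is any measurable minimizer of $M_n$ on $\bar\Omega$ such that no single $\hat\tau_k$ can be decreased without increasing $M_n$. This is the usual left end point convention. It is met by taking $\hat\theta_{2n}$ lexicographically smallest.

We also consider a modified estimator $\tilde\theta_{2n}$. Its component $\tilde\tau_k$ is the smallest design point $x\in(\hat\tau_{k-1},\hat\tau_k]$ such that replacing $\hat\tau_k$ by $x$ in $\hat\theta_n$ increases $M_n$ by at most $n^{-1/2}$. If there is no such point, $\tilde\tau_k=\hat\tau_k$.\medskip

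Two objects govern the ties. The first depends on the loss. A \emph{facet} of $\rho$ is a maximal open interval on which $\rho$ is affine. The following property may or may not hold.\medskip

\noindent{\bf(T$_k$)} There are finitely many facets longer than $|d_k|$, repetitions being allowed, whose slopes are non-zero and sum to zero.\medskip

The second depends on the regression functions. Expand $d_k^{-1}\partial_xg_k(\theta_1^0+z,\tau_k^0+t)$ in a power series, and give the monomial $z^\beta t^j$ the weight $|\beta|+2j$. Let $m_k$ be the least weight that occurs, and $r_k(z,t)$ the sum of the terms of that weight. If the series vanishes, put $r_k=0$ and $m_k=0$. Then $r_k(az,a^2t)=a^{m_k}r_k(z,t)$ and, locally uniformly,
\begin{equation}\label{rk}
n^{m_k/2}\,d_k^{-1}\,\partial_xg_k(\theta_1^0+n^{-1/2}z,\ \tau_k^0+n^{-1}t)\longrightarrow r_k(z,t).
\end{equation}

{\bf Remark.} Property (T$_k$) holds at every jump for the LAD and Huber losses, and never for a strictly convex loss. For the quantile loss $x(\gamma-\ind_{x<0})$, it holds if and only if $\gamma$ is rational. If $\psi$ is bounded, no moment of $\varepsilon$ is required.

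\section{Asymptotic properties}
\subsection{Consistency and rate of convergence}
The rates are those of Ciuperca (2007). We need them without (C5) and under (\ref{model}), so we give a proof, by standard empirical process arguments. Let $P$ be the law of $(X,\varepsilon)$, $P_n$ the empirical measure and $\eG_n=n^{1/2}(P_n-P)$. Positive constants are denoted by $c$ and $C$. Put
$$
\ell_{\theta,\theta'}(x,e)=\rho(e+f_{\theta'}(x)-f_\theta(x))-\rho(e),\qquad
D^2(\theta,\theta')=\|\theta_1-\theta_1'\|^2+\|\theta_2-\theta_2'\|,
$$
$$
L(y)=\eE[\rho(\varepsilon+y)-\rho(\varepsilon)]=\int_0^y\lambda(s)\,ds,\qquad
\cZ_n=n^{-1/2}\sum_{i=1}^n\dot f(X_i)\psi(\varepsilon_i).
$$
Since $\lambda$ is non-decreasing, (C1) gives $L(y)\sim\lambda'(0)y^2/2$ at $0$ and $L(y)\ge c\min(y^2,1)$.

\begin{theorem}\label{rate}
(i) If a random $\theta_n^*\in\bar\Omega$ satisfies $M_n(\theta_n^*)\le M_n(\theta^n)+1$, then $nD^2(\theta_n^*,\theta^n)=O_{\eP}(1)$.\\
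(ii) We have $\hat u_n:=n^{1/2}(\hat\theta_{1n}-\theta_1^n)=\lambda'(0)^{-1}V_0^{-1}\cZ_n+o_{\eP}(1)$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{rate}} {\it(i)} Note that $M_n(\theta)-M_n(\theta^n)=nP_n\ell_{\theta,\theta^n}$. The functions $\ell_{\theta,\theta'}$ are indexed by the compact set $\bar\Omega^2$ and have the integrable envelope $2F\Psi$. At each index they are continuous in the index for almost every $(x,e)$. Under these conditions $P\ell_{\theta,\theta'}$ is continuous, and $P_n\ell_{\theta,\theta'}$ converges to it uniformly in probability (Newey and McFadden (1994), Lemma 2.4). Hence $P\ell_{\theta_n^*,\theta^0}\le o_{\eP}(1)$. By (B2), $P\ell_{\theta,\theta^0}=\eE L(f_{\theta^0}(X)-f_\theta(X))$ is positive for $\theta\ne\theta^0$. So $\theta_n^*\to\theta^0$ in probability.

Let $N$ be the neighbourhood given by Lemma \ref{modulus}. If $\theta_n^*\in N$ and $2^{j-1}<n^{1/2}D(\theta_n^*,\theta^n)\le2^j$, then $n^{1/2}|\eG_n\ell_{\theta_n^*,\theta^n}|\ge c4^{j-1}-1$. For large $j$, that lemma and Markov's inequality bound the probability of this event by $C2^j/(c4^{j-1}-1)$. These bounds are summable, which proves (i).

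{\it(ii)} The vector $\hat u_n$ minimizes $u\mapsto M_n(\theta_1^n+n^{-1/2}u,\hat\theta_{2n})$. Compare it with $u_n=\lambda'(0)^{-1}V_0^{-1}\cZ_n$. By (i) and Lemma \ref{quad}, we get $(\hat u_n-u_n)^tV_0(\hat u_n-u_n)\le o_{\eP}(1)$.\fin

\subsection{Asymptotic distributions}
Let $\cZ\sim\mathcal N(0,\eE\psi^2(\varepsilon)\,\lambda'(0)^{-2}V_0^{-1})$, a non-degenerate law. For each $k$, let
$$\dots<T_{k,-1}<T_{k,0}<0<T_{k,1}<\dots$$
be a Poisson process of rate $\varphi(\tau_k^0)$, and let $\varepsilon_{k,j}$, $j\in\mathbb Z$, be copies of $\varepsilon$. All these objects are independent. Put $e_{k,j}=\varepsilon_{k,j}-d_k\ind_{j\le0}$ and
$$
S_{k,0}=0,\qquad S_{k,j}-S_{k,j-1}=\rho(e_{k,j}+d_k)-\rho(e_{k,j}).
$$
Let $\cP_k(t)=S_{k,j}$ on $[T_{k,j},T_{k,j+1})$. This is the compound Poisson process of Ciuperca (2007): read outwards from $0$, its jumps have the laws of $\rho(\varepsilon\pm d_k)-\rho(\varepsilon)$.

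These jumps have means $L(\pm d_k)>0$. So the set $\cJ_k$ of indices minimizing $S_{k,\cdot}$ is finite, and the set of minimizers of $\cP_k$ has finitely many connected components. Let $\Pi_k^-$ and $\Pi_k^+$ be the left end points of the first and of the last component. The classical limit is $\Pi_k^-$. For $z\in\eR^{(K+1)q}$ and $y\in\eR$, define the weighted area
\begin{equation}\label{area}
\cA_k(t;z,y)=\int_0^t\big(\cP_k(s)-\min\cP_k\big)\,r_k(z,y+s)\,ds .
\end{equation}
It is constant on each component. Let $\Pi_k(z,y)$ be the smallest point which maximizes $\cA_k(\cdot\,;z,y)$ among the minimizers of $\cP_k$.

\begin{theorem}\label{main}
Under (\ref{model}),
$$
\Big(n^{1/2}(\hat\theta_{1n}-\theta_1^n),\ n(\hat\theta_{2n}-\theta_2^n)\Big)\ \overset{\cL}{\longrightarrow}\
\Big(\cZ,\ \big(\Pi_k(w+\cZ,v_k)\big)_{k\le K}\Big).
$$
With $\tilde\theta_{2n}$ in place of $\hat\theta_{2n}$, the limit is $(\cZ,\Pi_1^-,\dots,\Pi_K^-)$, whose $K+1$ entries are independent.
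\end{theorem}

\noindent{\bf Proof of Theorem \ref{main}}
$\bullet$ \emph{Reduction to finitely many observations.} For each $k$, number the design points increasingly so that $X_{k,0}\le\tau_k^n<X_{k,1}$. Let $\varepsilon^n_{k,j}$ be their errors, and $T^n_{k,j}=n(X_{k,j}-\tau_k^n)$. Fix an integer $J$. By Theorem \ref{rate}(ii) and Lemma \ref{joint},
$$
\omega_n=\big(\hat u_n,(T^n_{k,j},\varepsilon_{k,j}^n)_{k\le K,|j|\le J}\big)\ \overset{\cL}{\longrightarrow}\
\omega=\big(\cZ,(T_{k,j},\varepsilon_{k,j})_{k\le K,|j|\le J}\big).
$$
Let $S^n_{k,j}$ be the value of $M_n$ when $\hat\tau_k$ is replaced by $X_{k,j}$ in $\hat\theta_n$, minus this value for $j=0$. With probability tending to one, for $-J<j\le J$,
\begin{equation}\label{incr}
S^n_{k,j}-S^n_{k,j-1}=\rho\big(e^n_{k,j}+g_k(\hat\theta_{1n},X_{k,j})\big)-\rho(e^n_{k,j}),
\end{equation}
where $e^n_{k,j}=\varepsilon^n_{k,j}+f_{\theta^n}(X_{k,j})-h_{\hat\alpha_k}(X_{k,j})$. Indeed, exactly one observation passes from regime $k$ to regime $k-1$. The right-hand side is a function of $n$ and $\omega_n$.

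By Theorem \ref{rate}(i), which applies also to the parameter defining $\tilde\tau_k$, both $n(\hat\tau_k-\tau_k^n)$ and $n(\tilde\tau_k-\tau_k^n)$ are tight. Both estimators are design points with probability tending to one. So, by Lemma \ref{joint}, they belong to $\{X_{k,j}:|j|\le J\}$ outside an event whose upper limiting probability tends to $0$ as $J\to\infty$. Outside that event their indices are
\begin{align*}
\hat\jmath_k&=\min\{j\in[-J,J]:\ S^n_{k,j}=\min_{|i|\le J}S^n_{k,i}\},\\
\tilde\jmath_k&=\min\{j\in[-J,J]:\ S^n_{k,j}\le\min_{|i|\le J}S^n_{k,i}+n^{-1/2}\}.
\end{align*}
These are functions of $\omega_n$. By the Skorokhod representation, we may study them assuming that $\omega_n\to\omega$ a.s. We work on the event that every $\cJ_k$ lies in $[-J,J]$, whose probability tends to one as $J\to\infty$. It suffices to prove that, a.s.\ on this event,
\begin{equation}\label{goal}
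T^n_{k,\hat\jmath_k}\to\Pi_k(w+\cZ,v_k),\qquad T^n_{k,\tilde\jmath_k}\to\Pi_k^- .
\end{equation}
From now on we omit the index $k$. By (\ref{incr}), $S_j^n\to S_j$. Hence $\hat\jmath$ and $\tilde\jmath$ lie in $\cJ$ for large $n$.

$\bullet$ \emph{An exact identity between tied indices.} Let $i<j$ belong to $\cJ$. Put $H_l=S_l-\min S$ and $G_n(x)=g(\hat\theta_{1n},x)/d$. By Lemma \ref{flat}, for $i<l\le j$ the points $e_l$ and $e_l+d$ lie in the same facet, so that $H_l-H_{l-1}=d\psi(e_l)$. Facets are open. Therefore both arguments of $\rho$ in (\ref{incr}) lie in that facet for large $n$, and
$$
S_l^n-S_{l-1}^n=\psi(e_l)\,g(\hat\theta_{1n},X_l)=(H_l-H_{l-1})\,G_n(X_l).
$$
Since $H_i=H_j=0$, summation by parts gives
\begin{equation}\label{abel}
S_j^n-S_i^n=-\sum_{l=i+1}^{j-1}H_l\,\big(G_n(X_{l+1})-G_n(X_l)\big).
\end{equation}
There is no remainder in (\ref{abel}), so it may be multiplied by any power of $n$. We have
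$$
G_n(X_{l+1})-G_n(X_l)=\frac1{nd}\int_{T_l^n}^{T_{l+1}^n}
\partial_xg\Big(\theta_1^0+\frac{w^n+\hat u_n}{n^{1/2}},\ \tau^0+\frac{v^n+s}{n}\Big)ds .
$$
With $\cA=\cA(\cdot\,;w+\cZ,v)$, relation (\ref{rk}) now gives
\begin{equation}\label{second}
n^{1+m/2}\,(S_j^n-S_i^n)\longrightarrow-\big(\cA(T_j)-\cA(T_i)\big).
\end{equation}
In particular $S_j^n-S_i^n=O(n^{-1})$. So $\tilde\jmath=\min\cJ$ for large $n$, which is the second part of (\ref{goal}).

$\bullet$ \emph{No further term is needed.} If $r\equiv0$, then $G_n$ is constant near $\tau^0$, by (B3). In this case, and also when $H_l=0$ for all $i\le l\le j$, we have $\cA(T_i)=\cA(T_j)$, and (\ref{abel}) gives $S_i^n=S_j^n$ exactly.

We claim that in all other cases $\cA(T_i)\ne\cA(T_j)$ a.s. Since $\cZ$ has a density and $r\not\equiv0$, the polynomial $r(w+\cZ,v+\cdot)$ is a.s.\ not zero. Let $R$ be a primitive of it. Then
$$
\cA(T_j)-\cA(T_i)=-\sum_{l=i+1}^j(H_l-H_{l-1})R(T_l).
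$$
Condition on $\cZ$ and on the $\varepsilon_l$, which determine $R$, $\cJ$ and the $H_l$. The right-hand side is then a non-zero polynomial in $(T_{i+1},\dots,T_j)$, and this vector has a density. The claim follows.

Thus, for large $n$ and all $i,j\in\cJ$, the numbers $S_j^n-S_i^n$ and $\cA(T_i)-\cA(T_j)$ have the same sign, zero included. So $\hat\jmath$ is the smallest index maximizing $\cA(T_j)$ on $\cJ$. This proves (\ref{goal}).\fin

We now take $\theta^n=\theta^0$ and write $\Pi_k=\Pi_k(\cZ,0)$ for the limit. The estimator $\hat\tau_k$ is called \emph{regular} if its limit law in Theorem \ref{main} does not depend on $(w,v)$. Let $Q_n(\theta)$ be the law of $n(\hat\tau_k-\tau_k)$ when the true parameter is $\theta$. The \emph{parametric bootstrap} estimates $Q_n(\theta^0)$ by $Q_n(\hat\theta_n)$, so it is given the true laws of $X$ and $\varepsilon$. It is consistent if $Q_n(\hat\theta_n)$ converges weakly to $\cL(\Pi_k)$ in probability.

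\begin{theorem}\label{class}
If (T$_k$) fails, then $\Pi_k=\Pi_k^-=\Pi_k^+$ a.s., $\hat\tau_k$ is regular and the parametric bootstrap is consistent. If (T$_k$) holds, then $\eP[\Pi_k^-<\Pi_k^+]>0$, and:\\
(i) $\cL(\Pi_k)=\cL(\Pi_k^-)$ if and only if $r_k\le0$ everywhere, while $\cL(\Pi_k)=\cL(\Pi_k^+)$ if and only if $r_k\ge0$ everywhere and $r_k\not\equiv0$;\\
(ii) if $r_k(\cdot,0)\not\equiv0$, then $\Pi_k$ is independent of $\cZ$ if and only if $r_k$ does not change sign;\\
(iii) the following are equivalent: $r_k$ does not change sign; $\hat\tau_k$ is regular; the parametric bootstrap is consistent.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{class}} We omit $k$. Let $Q(w,y)$ be the law of $\Pi(w+\cZ,y)$. Theorem \ref{main} says that $Q_n(\theta^n)\to Q(w,v_k)$ whenever $(w^n,v^n)\to(w,v)$. Hence $Q$ is continuous and, by the extended continuous mapping theorem,
\begin{equation}\label{boot}
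Q_n(\hat\theta_n)\ \overset{\cL}{\longrightarrow}\ Q(\cZ,\Pi)
\end{equation}
as random probability measures on $[-\infty,\infty]$. If (T) fails, there is only one component, by Lemma \ref{two}. Then $Q$ is constant, and the first assertion follows. Suppose now that (T) holds. The same lemma gives $\eP[\Pi^-<\Pi^+]>0$.

{\it(i)} If $r\le0$, the area (\ref{area}) is non-increasing, so $\Pi(z,y)=\Pi^-$. If $r\ge0$ and $r\not\equiv0$, then for almost every $z$ it increases strictly from each component to the next, so $\Pi(z,y)=\Pi^+$.

Conversely, suppose that $r$ is positive at some point, hence on a product $U\times I$ of an open set and an open interval. The event $\cZ\in U$ and the event of Lemma \ref{two} are independent, and on their intersection $\Pi=\Pi^+>\Pi^-$. Since $\Pi\ge\Pi^-$ always, the laws of $\Pi$ and $\Pi^-$ differ. In the same way, if $r$ is negative somewhere or $r\equiv0$, the laws of $\Pi$ and $\Pi^+$ differ.

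{\it(ii)} If $r$ does not change sign, then $\Pi$ is a.s.\ a function of $\cP$, which is independent of $\cZ$. Conversely, assume independence, so that $\Pi(z,0)$ has the law of $\Pi$ for almost every $z$. Choose $z_0$ with $r(z_0,0)\ne0$, say positive. Since $r(az_0,t)=a^mr(z_0,t/a^2)$, the open set of those $z$ for which $r(z,\cdot)>0$ on $[-b,b]$ is non-empty for every $b$. For such $z$ we have $\Pi(z,0)=\Pi^+$ whenever $[\Pi^-,\Pi^+]\subset[-b,b]$. Letting $b\to\infty$ gives $\cL(\Pi)=\cL(\Pi^+)$, and so $r\ge0$ by (i). The negative case gives $r\le0$.

{\it(iii)} If $r$ does not change sign, $Q$ is constant by the proof of (i). Next, as $a\to\infty$,
$$
a^{-m}r(aw+\cZ,a^2y+s)=r(w+\cZ/a,\ y+s/a^2)\longrightarrow r(w,y),
$$
locally uniformly in $s$. So $Q(aw,a^2y)$ tends to $\cL(\Pi^+)$ if $r(w,y)>0$, and to $\cL(\Pi^-)$ if $r(w,y)<0$. Thus $Q$ is not constant if $r$ changes sign. This proves the first equivalence.

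By (\ref{boot}), the bootstrap is consistent if and only if $Q(\cZ,\Pi)=Q(0,0)$ a.s. The events $\cJ=\{0\}$ and $\cJ=\{1\}$ have positive probability, because the outward steps have positive mean and, under (T), can be negative. They are independent of $(\cZ,T_0,T_1)$, and on them $\Pi$ equals $T_0$ and $T_1$ respectively. So $(\cZ,\Pi)$ has full support. Since $Q$ is continuous, consistency is equivalent to $Q$ being constant.\fin

In the generic case $m_k=0$, the polynomial $r_k$ is the logarithmic derivative of the gap $|g_k(\theta_1^0,\cdot)|$ at $\tau_k^0$. The limit is then $\Pi_k^-$ if the gap is narrowing and $\Pi_k^+$ if it is widening. Straight lines already give the case $m_k=1$.

\begin{corollary}\label{lines}
Let $h_\alpha(x)=a+bx$, let $\psi$ be bounded and let (T$_k$) hold for every $k$. Denote by $B_k$ the coordinate of $\cZ$ corresponding to the slope $b_k$.\\
(i) If $b_k^0\ne b_{k-1}^0$, then $\Pi_k=\Pi_k^+$ when the two lines cross to the left of $\tau_k^0$, and $\Pi_k=\Pi_k^-$ when they cross to the right.\\
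(ii) If $b_k^0=b_{k-1}^0$, then, with $\zeta_k=(B_k-B_{k-1})/d_k$,
$$\Pi_k=\Pi_k^-+(\Pi_k^+-\Pi_k^-)\ind_{\zeta_k>0},$$
and $\Pi_k$ is not independent of $\cZ$. The bootstrap law converges in distribution to $U\cL(\Pi_k^+)+(1-U)\cL(\Pi_k^-)$, with $U$ uniform on $[0,1]$.\\
(iii) If $b_{k-1}^0=b_k^0=b_{k+1}^0$, then
$$
\mathrm{Cov}(\Pi_k,\Pi_{k+1})=-\,\mathrm{sign}(d_kd_{k+1})\,\frac{\mu_k\mu_{k+1}}{2\pi}\,
\arcsin\frac{\sigma_k^2}{\sqrt{(\sigma_{k-1}^2+\sigma_k^2)(\sigma_k^2+\sigma_{k+1}^2)}}\ \ne\ 0,
$$
where $\mu_k=\eE(\Pi_k^+-\Pi_k^-)$ and $\sigma_k^2=\mathrm{Var}(B_k)$.
\end{corollary}

\noindent{\bf Proof of Corollary \ref{lines}} Here $\partial_xg_k=b_k-b_{k-1}$. In case (i), $r_k=(b_k^0-b_{k-1}^0)/d_k$, and the lines cross at $\tau_k^0-1/r_k$.

In case (ii), $r_k$ is a linear form in $z$ with $r_k(\cZ,t)=\zeta_k$. This gives the formula, and Theorem \ref{class}(ii) gives the dependence. The law $Q(w,y)$ is the mixture of $\cL(\Pi_k^+)$ and $\cL(\Pi_k^-)$ with weight $\Phi(r_k(w,0)/\sqrt{\mathrm{Var}\,\zeta_k})$ on the first, $\Phi$ being the standard normal distribution function. At $w=\cZ$ this weight is uniform, and we apply (\ref{boot}).

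For (iii), all moments are finite: the steps are bounded, so $\eP[j\in\cJ_k]\le\eP[S_{k,j}\le0]$ is exponentially small in $|j|$. Given $\cZ$, the variables $\Pi_k$ are independent, with means $\eE\Pi_k^-+\mu_k\ind_{\zeta_k>0}$. By Sheppard's formula, the covariance of $\ind_{\zeta_k>0}$ and $\ind_{\zeta_{k+1}>0}$ is $(2\pi)^{-1}\arcsin\mathrm{Corr}(\zeta_k,\zeta_{k+1})$. Finally, the $B_k$ are independent because $V_0$ is block diagonal.\fin

{\bf Remarks.} {\bf1.} Ties are not rare. For LAD and symmetric errors, Lemma \ref{prob} gives
$$
\eP[\Pi_k^-<\Pi_k^+]\ \ge\ \tfrac12\Big(1-\sqrt{\eP[|\varepsilon|\le|d_k|]}\Big).
$$
This bound is about $0.19$ for normal errors and a jump of half a standard deviation, and it tends to $1/2$ as $d_k\to0$.\\
{\bf2.} The limit of $\tilde\tau_k$ never depends on $(w,v)$. By the argument giving (\ref{boot}), its parametric bootstrap is always consistent.\\
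{\bf3.} Nonlinear regimes give other rules. Let $K=1$ and $\tau_1^0=0$, and let (T$_1$) hold. For $h_\alpha(x)=\alpha\cos x$ we have $r_1=-t$. Then $\Pi_1$ is independent of $\cZ$, but the bootstrap fails. So the restriction in Theorem \ref{class}(ii) cannot be dropped; we do not characterize independence when $r_k(\cdot,0)\equiv0$. For $h_\alpha(x)=\alpha(1-x^2)+x\cos\alpha$ and $\theta_1^0=(0,2\pi)$, we have $r_1=2(t_*-t)$ with $t_*=(z_0^2-z_1^2)/(8\pi)$. The estimator then chooses a component adjacent to the random point $t_*(\cZ)$, which need be neither the first nor the last.\\
{\bf4.} If ``analytic'' is replaced by ``$C^\infty$'' in (B3), there may be no limit law. Keep $K=1$, $\tau_1^0=0$ and (T$_1$), and take $h_\alpha=\alpha(2+\beta)$, where $\beta$ is smooth, $|\beta|\le1$, and $\beta(x)=xe^{-1/x^2}\sin\log\log(1/|x|)$ near $0$. The proof up to (\ref{abel}) does not use analyticity. Along a sequence where $\log\log n\to\pi/2$ modulo $2\pi$, the function $\beta$ is eventually strictly increasing on $\{n^{-2}\le|x|\le n^{-1/2}\}$. Then (\ref{abel}) gives the limit $\Pi_1^+$. Along a sequence where $\log\log n\to-\pi/2$ modulo $2\pi$, it gives $\Pi_1^-$.

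\section{Appendix: Lemmas}
We use the following maximal inequality (van der Vaart (1998), Corollary 19.35). For a class $\mathcal F$ with envelope $H$ and $L^2(P)$ bracketing numbers $N_{[\,]}(\eta)$, in outer expectation,
\begin{equation}\label{maxi}
\eE\sup_{f\in\mathcal F}|\eG_nf|\le C\int_0^{\|H\|_2}\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta .
\end{equation}

\begin{lemma}\label{modulus}
There is a neighbourhood $N$ of $\theta^0$ such that, for $\theta,\theta'\in N$ and $\delta>0$,
$$
P\ell_{\theta,\theta'}\ge cD^2(\theta,\theta'),\qquad
\eE\sup_{\theta\in N,\ D(\theta,\theta')\le\delta}|\eG_n\ell_{\theta,\theta'}|\le C\delta .
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{modulus}} For small $N$, we have $|f_\theta-f_{\theta'}|\ge|d_k|/2$ between $\tau_k$ and $\tau_k'$. So $P\ell_{\theta,\theta'}\ge c\|\theta_2-\theta_2'\|$ by (A1).

Now let $\theta,\theta'\to\theta^0$ along sequences such that $(\theta_1-\theta_1')/\|\theta_1-\theta_1'\|\to u$. For $x$ different from the $\tau_k^0$, we have $(f_\theta(x)-f_{\theta'}(x))/\|\theta_1-\theta_1'\|\to u^t\dot f(x)$. By Fatou's lemma,
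$$\liminf P\ell_{\theta,\theta'}/\|\theta_1-\theta_1'\|^2\ge\lambda'(0)\,u^tV_0u/2>0.$$
By compactness of the unit sphere, $P\ell_{\theta,\theta'}\ge c\|\theta_1-\theta_1'\|^2$ on a small $N$. This proves the first inequality.

For the second we may suppose that $\delta$ is at most the diameter of $N$. Near the $\tau_k^0$, the functions $f_\theta$, $\theta\in N$, are bounded by a constant $C_0$. Put $B(e)=|\psi(e+2C_0)|+|\psi(e-2C_0)|$. If $\theta,\bar\theta\in N$ and $D(\theta,\bar\theta)\le\eta\le\delta$, then
$$
|\ell_{\theta,\theta'}-\ell_{\bar\theta,\theta'}|(x,e)\le\eta F(x)\Psi(x,e)+2C_0B(e)\sum_{k=1}^K\ind_{|x-\bar\tau_k|\le\eta^2}.
$$
The right-hand side has $L^2(P)$ norm at most $C\eta$. Taking $\bar\theta=\theta'$ gives an envelope of norm at most $C\delta$. A $D$-ball of radius $\delta$ is covered by $C(\delta/\eta)^{(K+1)q+2K}$ balls of radius $\eta$, and each of these gives a bracket of size $C\eta$. We conclude by (\ref{maxi}).\fin

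\begin{lemma}\label{quad}
For every $b$, uniformly in $\|u\|\le b$ and $\|t\|\le b$,
$$
M_n(\theta_1^n+n^{-1/2}u,\theta_2^n+n^{-1}t)-M_n(\theta_1^n,\theta_2^n+n^{-1}t)
=-u^t\cZ_n+\frac{\lambda'(0)}2u^tV_0u+o_{\eP}(1).
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{quad}} Replacing $t$ by $0$ changes the left-hand side by at most $Cn^{-1/2}\sum_{i,k}B(\varepsilon_i)\ind_{|X_i-\tau_k^n|\le b/n}$, whose mean is $O(n^{-1/2})$. For $t=0$, the left-hand side is $\eG_n\gamma_{n,u}+n^{1/2}P\gamma_{n,u}$, where $\gamma_{n,u}=n^{1/2}\ell_{(\theta_1^n+n^{-1/2}u,\theta_2^n),\theta^n}$.

The functions $\gamma_{n,u}+u^t\dot f\psi$ vanish at $u=0$ and are Lipschitz in $u$ with constant $2F\Psi\in L^2(P)$. They tend to $0$ uniformly in $\|u\|\le b$ whenever $x$ is not one of the $\tau_k^0$ and $\rho$ is differentiable at $e$, hence almost everywhere. So their envelope tends to $0$ in $L^2(P)$, while their bracketing numbers are at most $(1+C/\eta)^{(K+1)q}$. By (\ref{maxi}), $\eG_n\gamma_{n,u}=-u^t\cZ_n+o_{\eP}(1)$ uniformly.

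For $|y|\le2F(x)$ we have $L(y)\le Cy^2(1+\eE\Psi(x,\varepsilon))$, as is seen by considering $|y|\le1$ and $|y|>1$ separately. By (C2) and dominated convergence, $n^{1/2}P\gamma_{n,u_n}\to\lambda'(0)u^tV_0u/2$ whenever $u_n\to u$. The convergence is therefore uniform.\fin

\begin{lemma}\label{joint}
For every $J$, the vector $\big(\lambda'(0)^{-1}V_0^{-1}\cZ_n,(T^n_{k,j},\varepsilon^n_{k,j})_{k\le K,|j|\le J}\big)$ converges in law to $\big(\cZ,(T_{k,j},\varepsilon_{k,j})_{k\le K,|j|\le J}\big)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{joint}} As in Koul et al.\ (2003), we compute a joint transform. Let $\chi_k\ge0$ be continuous with compact support in $\eR\times[-\infty,\infty]$. Put $A=u^t\dot f(X)\psi(\varepsilon)$ and $W_n=\sum_k\chi_k(n(X-\tau_k^n),\varepsilon)$. Then
\begin{align*}
n\eE\big[e^{iA/\sqrt n-W_n}-1\big]&=n\eE\big[e^{iA/\sqrt n}-1\big]+n\eE\big[e^{iA/\sqrt n}(e^{-W_n}-1)\big]\\
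&\longrightarrow-\tfrac12\eE\psi^2(\varepsilon)\,u^tV_0u-\sum_k\varphi(\tau_k^0)\int\eE\big[1-e^{-\chi_k(t,\varepsilon)}\big]dt .
\end{align*}
For the second term we substituted $x=\tau_k^n+t/n$ and used the boundedness of $\dot f$ near $\tau_k^0$. Taking $n$-th powers of $\eE e^{iA/\sqrt n-W_n}$, we see that $\cZ_n$ and the $K$ marked point processes converge jointly to independent Gaussian and Poisson limits. The limit points $T_{k,j}$ are distinct and non-zero, so the numbered points and their marks converge.\fin

The next lemma shows that every tie comes from the facets. We omit $k$ from now on, and call $e$ \emph{flat} if $e$ and $e+d$ lie in the same facet.

\begin{lemma}\label{flat}
Almost surely, if $i<j$ and $S_i=S_j$, then $e_{i+1},\dots,e_j$ are all flat.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{flat}} The function $\xi(e)=\rho(e+d)-\rho(e)$ is monotone, so its level sets are intervals. Let $e$ be interior to one of them. Then $\psi(e'+d)=\psi(e')$ for all $e'$ near $e$, so $\psi$ is constant between $e'$ and $e'+d$. These segments overlap and cover a neighbourhood of the segment from $e$ to $e+d$. Hence $e$ is flat.

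Each level set thus contains at most two points which are not flat. By (A2), $\eP[\xi(e_l)=s,\ e_l\text{ not flat}]=0$ for every $s$. For $i<l\le j$, conditioning on the other steps gives $\eP[S_i=S_j,\ e_l\text{ not flat}]=0$. There are countably many triples $(i,j,l)$.\fin

\begin{lemma}\label{two}
If (T) fails, the set of minimizers of $\cP$ is a.s.\ an interval. If (T) holds and $I$ is a non-empty open interval, then with positive probability this set has exactly two components and the gap between them lies in $I$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{two}} By Lemma \ref{flat}, each step between two indices of $\cJ$ is $d$ times the slope of a facet longer than $|d|$. These steps sum to zero. If (T) fails, they all vanish.

If (T) holds, order the slopes $c_1,\dots,c_p$ in the relation so that the positive numbers $dc_l$ come first. All their proper partial sums are then positive. After shrinking $I$, we may suppose that $0\notin I$. Put $i=0$ if $I\subset(0,\infty)$, and $i=-p$ otherwise. Consider the following events:
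\begin{itemize}
\item $T_{i+1},\dots,T_{i+p}\in I$;
\item $e_{i+l}$ is flat with $\psi(e_{i+l})=c_l$, for $l=1,\dots,p$;
\item $S_j>S_i$ for all $j<i$, and $S_j>S_{i+p}$ for all $j>i+p$.
\end{itemize}
They are independent, and the first has positive probability. So has the second, by (A2), and so has the third, because a random walk with positive mean stays strictly positive with positive probability. On their intersection, $\cJ=\{i,i+p\}$ and the gap is $[T_{i+1},T_{i+p})$.\fin

\begin{lemma}\label{prob}
Let $\varepsilon$ be symmetric, and let $\rho$ be the Huber loss with threshold $c>0$ or the LAD loss ($c=0$). Put $p_+=\eP[\varepsilon>c]$, $p_-=\eP[\varepsilon>c+|d|]$, $\kappa=2/(1+\sqrt{1-4p_+p_-})$ and $\pi_0=\eP[\cJ=\{0\}]$. Then
$$
\eP[\Pi^-<\Pi^+]=1-\frac1\kappa+\pi_0\Big(\frac{\kappa}{1-p_-^2\kappa^2}-1\Big)\ \ge\ \frac{1-\sqrt{1-4p_+p_-}}2 .
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{prob}} Read $S$ outwards from $0$. On either side, all flat steps have the same absolute size, which we take as unit. A step is flat and upward with probability $p_+$, and flat and downward with probability $p_-$. By Lemma \ref{flat}, a stretch which returns to its starting level without going below it is a Dyck path. The total weight of these paths, the empty one included, is
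$$\sum_{l\ge0}\frac1{l+1}\binom{2l}{l}(p_+p_-)^l=\kappa.$$
Cut the walk at $\min\cJ$ and $\max\cJ$. By the independence of the steps, $\eP[\min\cJ=i]=\kappa\,\eP[\cJ=\{i\}]$ for $i>0$, and $\eP[\max\cJ=i]=\kappa\,\eP[\cJ=\{i\}]$ for $i<0$.

If $\min\cJ\le0\le\max\cJ$, the minimum is $-h$ for some integer $h\ge0$. On each side, the path from $0$ to the outermost minimizing index consists of $h+1$ Dyck paths separated by $h$ downward steps. This case therefore has probability $\pi_0\sum_{h\ge0}(p_-^h\kappa^{h+1})^2$. Adding the three cases gives
$$
1=\kappa\big(\eP[\Pi^-=\Pi^+]-\pi_0\big)+\frac{\pi_0\kappa^2}{1-p_-^2\kappa^2},
$$
which is the stated equality. The inequality follows from $\kappa\ge1$.\fin

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Anzellotti, G. and Baldo, S. (1993). Asymptotic development by $\Gamma$-convergence. \emph{Appl. Math. Optim.} 27, 105--123.

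Beran, R. (1997). Diagnosing bootstrap success. \emph{Ann. Inst. Statist. Math.} 49, 1--24.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \emph{Ann. Statist.} 21, 520--533.

Ciuperca, G. (2007). The M-estimation in a multi-phase random nonlinear model. arXiv:0706.0153.

Ferger, D. (2004). A continuous mapping theorem for the argmax-functional in the non-unique case. \emph{Statist. Neerlandica} 58, 83--96.

Koul, H. L. and Qian, L. (2002). Asymptotics of maximum likelihood estimator in a two-phase linear regression model. \emph{J. Statist. Plann. Inference} 108, 99--119.

Koul, H. L., Qian, L. and Surgailis, D. (2003). Asymptotics of M-estimators in two-phase linear regression models. \emph{Stochastic Process. Appl.} 103, 123--154.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. \emph{J. Amer. Statist. Assoc.} 113, 1184--1194.

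Li, D. and Ling, S. (2012). On the least squares estimation of multiple-regime threshold autoregressive models. \emph{J. Econometrics} 167, 240--253.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2022). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. \emph{Electron. J. Stat.} 16; arXiv:2105.11591.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} IV, 2111--2245.

Seijo, E. and Sen, B. (2011a). Change-point in stochastic design regression and the bootstrap. \emph{Ann. Statist.} 39, 1580--1607.

Seijo, E. and Sen, B. (2011b). A continuous mapping theorem for the smallest argmax functional. \emph{Electron. J. Stat.} 5, 421--439.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Yu, P. (2012). Likelihood estimation and inference in threshold regression. \emph{J. Econometrics} 167, 274--294.
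\par}
\end{document}
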